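# The Proximal-Newton Iteration Bound Is Optimal for 3×3 Log-Determinant Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-Dinh, Kyrillidis and Cevher minimize the sum of a self-concordant function $f$ and a convex function $g$ to accuracy $\varepsilon$ in $O(\Delta+\ln\ln(1/\varepsilon))$ variable metric proximal steps, where $\Delta$ is the initial objective gap. We prove that both terms are necessary when $f$ is the log-determinant loss on $p\times p$ matrices, for every $p\ge3$. The lower bound holds for randomized methods that know $f$ and choose every metric freely. The term $\Delta$ remains necessary if each step may solve a conic program with a bounded number of second-order cones and of semidefinite blocks of order less than $p$. In contrast, for Poisson likelihoods a number of steps polylogarithmic in $\Delta$ suffices.

**Keywords:** Proximal-Newton method, variable metric, self-concordance, oracle complexity, graph learning.

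## 1. Introduction

We study the composite problem
$$F^*:=\min_x\ \{F(x):=f(x)+g(x)\},\tag{1}$$
where $f$ is standard self-concordant and $g$ is closed and convex. The framework of Tran-Dinh, Kyrillidis and Cevher (2015) reaches $g$ through the operator
$$P^g_H(u):=\arg\min_x\{g(x)+\tfrac12\langle Hx,x\rangle-\langle u,x\rangle\},\qquad H\succ0 .$$
If $F(x^0)-F^*\le\Delta$, their proximal-Newton method evaluates this operator at most
$$\Delta/0.017+O(\ln\ln(1/\varepsilon))\tag{2}$$
times. It uses two derivatives of $f$ at the current point and nothing else about $f$.

In applications, however, $f$ is an explicit formula, and a method could use all of it when choosing $H$ and $u$. We therefore ask: *can any rule for choosing the subproblems improve (2) for the functions that motivate the framework?* We allow the following methods.

**Definition 1.** Fix $f$, $x^0$, $\Delta\ge2$ and $\varepsilon\in(0,1/10]$. An *instance* is a closed convex $g$ such that $F$ has a minimizer and $F(x^0)-F^*\le\Delta$. A *method* knows $f,x^0,\Delta,\varepsilon$, and may use randomness and unlimited computation. It learns about $g$ only through *calls*. In a call it submits a closed, strongly convex *model* $Q$, and receives the minimizer of $Q+g$ and the value of $g$ there.

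Evaluating $g$ at a point is always allowed; we regard this as the call whose model is the indicator of that point. A *variable metric method* otherwise uses only quadratic models. A method *solves (1) with $K$ calls* if, on every instance, it makes at most $K$ calls and returns a point with $F(x)-F^*\le\varepsilon$ with probability at least $1/2$.

Variable metric methods include the proximal gradient, Newton, quasi-Newton and path-following methods, with any line search or momentum. They also include splitting methods that use the proximal operator of $f$.

### 1.1 Why fix the smooth part?

A lower bound over all self-concordant functions would say little about any particular one. Indeed, the two main applications of the framework behave very differently.

**Log-determinant:** Graph learning uses
$$f(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\ln\det\Theta,\qquad\Theta\in\mathbb S^p_{++}.\tag{3}$$
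We show that (2) is optimal for this function as soon as $p\ge3$.

**Logarithms of affine functions:** Poisson reconstruction and the heteroscedastic LASSO use
$$f(x)=q(x)-\sum_{i=1}^my_i\ln z_i(x),\tag{4}$$
with $q$ convex quadratic, $z_i$ affine and $y_i\ge1$. Here the dependence of (2) on $\Delta$ can be made polylogarithmic.

### 1.2 Related work

Path-following improves (2) when further parameters are bounded. Tran-Dinh et al. (2014) use the barrier parameter. For $g=0$, Dvurechensky and Nesterov (2024) obtain $\sqrt\Delta$ times a logarithmic factor involving the diameter of the initial sublevel set. That diameter can be exponential in $\Delta$.

Lower bounds for second-order methods, such as those of Arjevani et al. (2019), hide information in the smooth function. Lower bounds for proximal oracles fix the norm and let the dimension grow (Woodworth and Srebro, 2016; Jang et al., 2023; Adil et al., 2024). Lower bounds for interior-point methods restrict the trajectory (Todd and Ye, 1996; Allamigeon et al., 2022). None of these covers a known $f$ in fixed dimension with arbitrary metrics.

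The closest results concern lifts of cones. Fawzi (2019) proved that $\mathbb S^3_+$ has no second-order cone representation. Averkov (2019) and Saunderson (2020) extended this to small semidefinite blocks and to cones without long chains of faces. These theorems exclude a single exact reformulation, but they do not limit how fast a sequence of adaptive approximations converges.

Our proof of Theorem 4 adapts their Ramsey argument and the factorization principle of Gouveia et al. (2013). Hiding a solution in nested regions goes back to Nemirovski and Yudin (1983). Cutting planes through centerpoints of general measures are studied by Basu and Oertel (2017).

### 1.3 Our contributions

1. For (3) with $p\ge3$, the complexity of variable metric methods is of order $\Delta+\ln\ln(1/\varepsilon)$, with constants independent of $p$ (Theorem 2).
2. The term $\Delta$ persists for conic models of bounded size whose semidefinite blocks have order less than $p$ (Theorem 4). A model containing the determinant reduces it to $\ln(p\Delta)$ (Proposition 12).
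3. For (4), a variable metric method needs only polylogarithmically many calls in $\Delta$, whatever the dimension of $x$ (Theorem 11).

**Paper outline.** Section 2 collects the tools. Section 3 presents the lower bounds, and Section 4 the cases where (2) can be improved. Section 5 concludes. The longer proofs are in the appendix.

## 2. Preliminaries

**Notation:** We write $\|\cdot\|_x$ for the norm given by $\nabla^2f(x)\succ0$, and $\|\cdot\|_x^*$ for its dual. Let
$$\psi(t):=t-1-\ln t\ \ge\ \max\{0,|\ln t|-1\}.$$
At a minimizer $x^*$ we have $-\nabla f(x^*)\in\partial g(x^*)$, and hence
$$F(x)-F^*\ge f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle.\tag{5}$$

**Proximal-Newton steps:** Let $s$ minimize the sum of $g$ and the second-order Taylor polynomial of $f$ at $x$. Put $\lambda(x):=\|s-x\|_x$. We use three standard facts.

- The step from $x\in\operatorname{dom}F$ to $x+(s-x)/(1+\lambda)$ lowers $F$ by at least $\psi(1+\lambda)$ (Tran-Dinh et al., 2015, Section 3.1).
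- If $\lambda<1$, then $v:=\nabla f(s)-\nabla f(x)-\nabla^2f(x)(s-x)$ lies in $\partial F(s)$, and $\|v\|_s^*\le\lambda^2/(1-\lambda)^2$ (Nesterov, 2004, proof of Theorem 4.1.14).
- If $v\in\partial F(x)$ and $\delta:=\|v\|_x^*<1$, then $\lambda(x)\le\delta$ by monotonicity of $\partial g$. Moreover, $F(x)-F^*\le\psi(1-\delta)$ by Nesterov (2004, Theorem 4.1.7).

Together they give (2) for accuracy in objective value. They also show that $O(\ln\ln(1/\varepsilon))$ calls suffice once $\delta\le1/4$.

## 3. Lower bounds for the log-determinant loss

Throughout this section $f$ is given by (3), the matrix $\widehat\Sigma$ is arbitrary, and $\Theta^0=I$.

### 3.1 Main results

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $p\ge3$, a variable metric method that solves (1) with $K$ calls has*
$$K\ge c\,\big(\Delta+\ln\ln(1/\varepsilon)\big)-C .$$
*This holds even if $g$ is known to be a maximum of $O(\Delta+\ln\ln(1/\varepsilon))$ affine functions.*

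For these instances a proximal step is a small quadratic program. The next definition allows much richer steps.

**Definition 3.** A model is *$N$-conic* if
$$Q(\Theta)=\min_\xi\{c(\Theta,\xi):\mathcal A(\Theta,\xi)\in\mathcal K\}.$$
Here $c$ and $\mathcal A$ are affine, the range of $\mathcal A$ meets $\operatorname{int}\mathcal K$, and the minimum is attained on $\operatorname{dom}Q$. The cone $\mathcal K$ is a product of at most $N$ factors. Each factor is a second-order cone of any dimension, or a cone $\mathbb S^j_+$ with $j<p$.

For bounded $N$, this covers trust regions, cubic regularization and bundle models of bounded size.

**Theorem 4.** *For all $p\ge3$ and $N\ge1$ there are $c,C>0$ such that a method that solves (1) with $K$ calls, using evaluations and $N$-conic models, has $K\ge c\Delta-C$.*

### 3.2 Resisting trees

The hard instances are indexed by the leaves of a tree, and each call reveals only a few levels of the hidden leaf.

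**Definition 5.** Consider a complete $M$-ary tree of depth $D\ge1$. Each node $w$ carries a finite convex function $h_w$ and an open set $Z_w$. Each leaf carries a further finite convex function $h_w^\infty$. Let $g_w$ be the maximum of the functions $h_{v}$ on the path from the root to $w$. For a leaf, put $g^w:=\max\{g_w,h_w^\infty\}$.

A call $Q$ *enters* $w$ if the minimizer of $Q+g_w$ lies in $Z_w$. The tree is *resisting* if:

- **(T1)** For each child $w'$ of $w$, we have $Z_{w'}\subset Z_w$, $h_{w'}>h_w$ on $Z_{w'}$, and $h_{w'}\le h_w$ outside $Z_w$. For each leaf, $h^\infty_w\le h_w$ outside $Z_w$.
- **(T2)** No permitted call enters all children of a node.

**Lemma 6.** *Let $w$ be a uniformly random leaf of a resisting tree. A method that makes $K$ calls to $g^w$ returns a point of $Z_w$ with probability at most $M(K+1)/D$.*

*Proof.* Let $v$ be a node on the path to $w$. Then $g^w\ge g_v$, with equality outside $Z_v$ by (T1). If a call does not enter $v$, its answer is therefore the same for all leaves below $v$.

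Fix the random seed, and treat the output as one more evaluation. We keep a *revealed node*, initially the root. At each call we move it down the path to the first new node that the call does not enter, stopping at the leaf if there is none.

The answers so far are determined by the revealed node, and the remaining choices along the path are still uniform. By (T2), each downward move is the last one for that call with probability at least $1/M$. The expected final depth is thus at most $M(K+1)$. An output in $Z_w$ enters every node of the path, so it forces depth $D$. Markov's inequality finishes the proof. ∎

**Remark 7.** Suppose $B$ calls are made in parallel. The probability that one of them enters the next $j$ nodes is at most $B(1-1/M)^j$. A round therefore reveals $O(M\ln 2B)$ levels in expectation, and Theorems 2 and 4 also bound the number of rounds after division by $O(\ln2B)$.

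### 3.3 A tree of points and hyperplanes

Fix integers $3\le k\le p$ and $R\ge k$, and a number $0<\rho\le1/(20k)$. For $1\le i\le R$, put
$$t_i:=\frac{i}{50kR},\qquad a_i:=(1,t_i,\dots,t_i^{k-1})^T .$$
For a set $J$ of $k-1$ indices, let $b_J\in\mathbb R^k$ list the coefficients of $\prod_{j\in J}(t-t_j)$ by increasing degree. Then $a_i^Tb_J=0$ exactly when $i\in J$.

A *flag* is a pair $\alpha=(i,J)$ with $i\in J$. We write $a_\alpha=a_i$ and $b_\alpha=b_J$. For $k=3$, a flag is a point of the plane together with a line through it.

Let $U_\alpha$ be the unit lower triangular matrix with first row $e_1^T$, rows $e_j^T-t_i^{j-1}e_1^T$ for $1<j<k$, and last row $b_J^T$. Then
$$U_\alpha a_\alpha=e_1,\qquad U_\alpha e_k=e_k,\qquad U_\alpha^Te_k=b_\alpha.\tag{6}$$
The children of a node $w$ are the words $w\alpha$, one for each flag. We attach coordinates to the nodes by
$$\Lambda:=\operatorname{diag}(\rho^2,\rho,\dots,\rho,1),\qquad T_{\rm root}:=I,\qquad T_{w\alpha}:=\Lambda U_\alpha T_w .$$

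Let $\Theta_{[k]}$ be the leading $k\times k$ block of $\Theta$. For $X\in\mathbb S^k$, let $\mu(X)$ be the largest absolute value of an entry other than $X_{11}$ and $X_{kk}$. With $X=T_w\Theta_{[k]}T_w^T$, define
$$h_w(\Theta):=X_{kk}+\mu(X)-X_{11},\qquad Z_w:=\{\Theta:\mu(X)<2X_{11}\},\qquad h_w^\infty(\Theta):=\operatorname{tr}(\Lambda X\Lambda).$$

The instance attached to a leaf $w$ is
$$g(\Theta)=g^w(\Theta)+\sum_{i>k}\Theta_{ii}-\operatorname{tr}(\widehat\Sigma\Theta).\tag{7}$$
The linear terms are known and can be moved into the model. Calls to $g$ and calls to $g^w$ are therefore equivalent.

The next two lemmas are proved in Appendix A.1. Constants in $O(\cdot)$ depend only on $k$.

**Lemma 8.** *This tree satisfies (T1). For the instance (7), $F$ has a minimizer and*
$$F(I)-F^*\le2k(D+1)\ln(1/\rho).$$
*Every $\Theta$ with $F(\Theta)-F^*\le1$ lies in $Z_w$. If $\rho$ is small in terms of $k$ and $R$, no evaluation enters all children of a node.*

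**Lemma 9.** *Suppose a call $Q$ enters all children $w\alpha$ of a node, and let $\Theta_\alpha$ minimize $Q+g_{w\alpha}$. Then there are $S_\alpha\in-\partial Q(\Theta_\alpha)$ and $\tau_\alpha>0$ such that, for all flags $\alpha,\beta$,*
$$\langle S_\beta-S_\alpha,\Theta_\alpha\rangle=\tau_\alpha\big((a_\alpha^Tb_\beta)^2+O(\rho)\big).\tag{8}$$

The second term of Theorem 2 comes from a one-dimensional tree, described in Appendix A.2.

**Lemma 10.** *A variable metric method that solves (1) needs at least $\frac16\log_2\ln(1/\varepsilon)-O(1)$ calls, even if $g$ is a maximum of $O(\ln\ln(1/\varepsilon))$ affine functions.*

### 3.4 No metric fits a triangle

*Proof of Theorem 2.* Take $k=R=3$. The flags are the six pairs formed by a vertex of a triangle and a side through it. We verify (T2) for a quadratic model with Hessian $H$.

Suppose the call enters all six children. Since $S_\beta-S_\alpha=H(\Theta_\alpha-\Theta_\beta)$, formula (8) gives
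$$\|\Theta_\alpha-\Theta_\beta\|_H^2=\tau_\alpha(a_\alpha^Tb_\beta)^2+\tau_\beta(a_\beta^Tb_\alpha)^2+O(\rho\tau),\qquad\tau:=\max_\alpha\tau_\alpha .$$
Let $\alpha=(i,\{i,j\})$ attain the maximum, and let $l$ be the third vertex. Put $\beta=(j,\{i,j\})$ and $\gamma=(j,\{j,l\})$.

The flags $\alpha,\beta$ share a side, and $\beta,\gamma$ share a vertex. Hence
$$\|\Theta_\alpha-\Theta_\beta\|_H^2=O(\rho\tau),\qquad\|\Theta_\beta-\Theta_\gamma\|_H^2=O(\rho\tau).$$
On the other hand,
$$\|\Theta_\alpha-\Theta_\gamma\|_H^2\ge\tau\big((t_i-t_j)^2(t_i-t_l)^2-O(\rho)\big).$$
For a small absolute constant $\rho$, this contradicts the triangle inequality. So the tree is resisting.

Take $D=\lfloor\Delta/(6\ln(1/\rho))\rfloor-1$. We may assume $D\ge1$, since otherwise $\Delta$ is bounded. Lemmas 6 and 8 give $K+1\ge D/12$. Averaging this bound with that of Lemma 10 proves the theorem. ∎

For Theorem 4, the triangle inequality is replaced by a bound on chains of faces; see Appendix A.3.

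## 4. Concrete instances where the bound improves

The proofs for this section are in Appendix A.4.

### 4.1 Poisson likelihoods

For (4), inequality (5) confines each $\ln z_i(x^*)$ to an interval of length $O(\Delta)$. We can search this box by cutting planes.

**Theorem 11.** *Let $f$ be given by (4), with $\nabla^2f\succ0$, and put $Y:=\sum_iy_i$. A deterministic variable metric method solves (1) with*
$$O\big(m^2\ln\Delta\,\ln(Y\Delta)+\ln\ln(1/\varepsilon)\big)$$
*calls.*

This bounds the number of calls only. We make no claim about the arithmetic between calls.

### 4.2 Models that contain the determinant

Some restriction on the models in Theorem 4 is unavoidable.

**Proposition 12.** *Let $f$ be given by (3), with $\Theta^0=I$. Allow quadratic models, and also models of the form "quadratic minus $w(\det\Theta)^{1/p}$" on $\mathbb S^p_+$, with $w>0$. Then $O(\ln(p\Delta)+\ln\ln(1/\varepsilon))$ calls suffice.*

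For $p\le2$, such a model needs only two second-order cones. With second-order cone models, the dependence on $\Delta$ therefore jumps from at most logarithmic at $p=2$ to linear at $p=3$.

## 5. Conclusions

For the log-determinant loss with $p\ge3$, the damped proximal-Newton method is worst-case optimal up to a constant factor among all variable metric methods. Knowledge of $f$, randomization and small conic subproblems do not reduce its dependence on $\Delta$.

Our instances use asymmetric polyhedral regularizers, so faster methods may exist for a particular $g$ such as the $\ell_1$-norm. We have not optimized the constants. We also leave open the case $p=2$ with quadratic models.

## Appendix A. Technical proofs

### A.1 Proofs of Lemmas 8 and 9

Fix a node $w$ and a flag $\alpha=(i,J)$. Put $X=T_w\Theta_{[k]}T_w^T$ and $Y=U_\alpha XU_\alpha^T$, so that the child has coordinates $\Lambda Y\Lambda$. Write $|X|:=\max\{|X_{11}|,\mu(X)\}$.

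**Basic estimates:** The matrix $E=U_\alpha-I$ has zero last column, and its absolute row sums are at most $e^{1/50}-1\le1/25$. Since $Y-X=EX+XE^T+EXE^T$, every entry of $Y-X$ is at most $|X|/10$ in absolute value.

Passing from $Y$ to $\Lambda Y\Lambda$ multiplies $Y_{11}$ by $\rho^4$ and leaves $Y_{kk}=b_\alpha^TXb_\alpha$ unchanged. It multiplies every other entry by $\rho$, $\rho^2$ or $\rho^3$. Thus $h_{w\alpha}$ is a maximum of linear functions of the form
$$b_\alpha^TXb_\alpha+\eta(X),\qquad|\eta(X)|\le3\rho|X|.\tag{9}$$
In particular, $h_{w\alpha}\le X_{kk}+|X|/2$. The function $h_w^\infty$ obeys the same bound, because $k\rho^2\le1/2$.

If $\Theta\in Z_{w\alpha}$, then $\tau:=X_{11}=Y_{11}$ is positive and
$$\mu(Y)<2\rho\tau,\qquad|X|\le\tfrac{10}9|Y|=\tfrac{10}9\tau.\tag{10}$$

**Property (T1):** Outside $Z_w$ we have $\mu(X)\ge2X_{11}$. This gives $\mu(X)-X_{11}\ge|X|/2$ for either sign of $X_{11}$. So $h_w$ dominates $h_{w\alpha}$ and $h_w^\infty$ there.

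On $Z_{w\alpha}$, (10) gives $\mu(X)\le2\rho\tau+\tau/9\le\tau/3$. Hence $\Theta\in Z_w$, and
$$h_w\le Y_{kk}+\tau/9+\tau/3-\tau<Y_{kk}-\rho^4\tau\le h_{w\alpha}.$$

**Evaluations:** On $Z_{w\alpha}$ we have $|X_{12}/X_{11}-t_i|=|Y_{12}|/\tau<2\rho$. For small $\rho$, this cannot hold for two different indices $i$.

**The optimal value:** Let $w$ be a leaf and $W:=\Lambda X\Lambda$. We have $\det\Lambda=\rho^k$, and $\det\Theta\le\det\Theta_{[k]}\prod_{i>k}\Theta_{ii}$ for $\Theta\succ0$. Using $g^w\ge\operatorname{tr}W$, we get
$$F(\Theta)\ge p-2k(D+1)\ln(1/\rho)+\sum_{j=1}^k\psi(\theta_j),\tag{11}$$
where the $\theta_j$ are the eigenvalues of $W$.

Consider the block diagonal $\Theta$ with $W=I$ and trailing block $I$. There $X=\Lambda^{-2}$, so $\Theta\in Z_w$ and $g_w=h_w=1+\rho^{-2}-\rho^{-4}<0$. Thus $g^w=\operatorname{tr}W$ and (11) is an equality. It follows that $F^*=p-2k(D+1)\ln(1/\rho)$.

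By (10), $I$ lies in no set $Z_v$ of depth one. Only the first two functions on the path therefore matter at $I$, and $g^w(I)\le3/2$. Hence $F(I)\le p$, which bounds the gap.

Finally, suppose $F(\Theta)-F^*\le1$. By (11), all $\theta_j$ lie in $[1/7,4]$. Therefore $\mu(X)\le4\rho^{-3}<\frac27\rho^{-4}\le2X_{11}$, so $\Theta\in Z_w$. This proves Lemma 8.

**The pairing formula:** Since $g_{w\alpha}$ is finite, optimality gives some $S_\alpha\in\partial g_{w\alpha}(\Theta_\alpha)$ with $-S_\alpha\in\partial Q(\Theta_\alpha)$. On the open set $Z_{w\alpha}$ we have $g_{w\alpha}=h_{w\alpha}$. So $S_\alpha$ is a convex combination of functions (9), and has that form itself.

By (6) and (10), the coordinates of $\Theta_\alpha$ at the parent are
$$X_\alpha=\tau_\alpha a_\alpha a_\alpha^T+\zeta_\alpha e_ke_k^T+O(\rho\tau_\alpha)$$
for some $\zeta_\alpha\in\mathbb R$. Every $b_\beta$ has last entry $1$, so
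$$\langle S_\beta,\Theta_\alpha\rangle=\tau_\alpha(a_\alpha^Tb_\beta)^2+\zeta_\alpha+O(\rho\tau_\alpha).$$
Subtracting the case $\beta=\alpha$ gives (8). ∎

### A.2 Proof of Lemma 10

We use a ternary tree of functions of $x=\Theta_{11}$, and the instances (7) with $k=1$. Each node has a center $c$ and a radius $r$. The root has $c=1$ and $r=1/10$. The children of $(c,r)$ have centers $c_j=c+jr/20$ for $j\in\{-1,0,1\}$, and radius $r'=\kappa r^2$. Here $\kappa\le1/10$ is a small constant. All centers lie in $[0.99,1.01]$.

With $\ell_c(x):=\ln c+(x-c)/c$, put
$$h_w=\ell_c+r|x-c|-r^2,\qquad Z_w=\{|x-c|<2r\},\qquad h_w^\infty=\ell_c .$$

**Property (T1):** For a child $w'$ with center $c'$,
$$\ell_{c'}-\ell_c=\psi(c/c')+(1/c'-1/c)(x-c).$$
Since $r'\le r/100$, this gives $|h_{w'}-\ell_c|\le r|x-c|/10+r^2/100$. Outside $Z_w$ we have $h_w-\ell_c\ge r|x-c|/2$. On $Z_{w'}$ we have $|x-c|\le r/10$, and so $h_w-\ell_c\le-0.9r^2$. These estimates prove (T1).

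**Property (T2):** The sets of siblings are disjoint, which handles evaluations. Minimizing a quadratic model over all entries except $x$ leaves a quadratic $q(x)$. If the call enters all three children, the graph of the affine function $-q'$ passes within $O(r')$ of the three points $(c_j,1/c_j)$.

The slopes of the two chords joining consecutive points differ by at least $r/11$. Moving the points by $O(r')$ changes these slopes by $O(\kappa r)$. For small $\kappa$ this is a contradiction.

**Accuracy:** For a leaf, Hadamard's inequality gives $F\ge p-1+\psi(x/c)$, with equality at $\operatorname{diag}(c,1,\dots,1)$. The initial gap is $g^w(1)\le1$. Outside $Z_w$, the gap is at least $r_D^2$, where $r_D=\kappa^{-1}(\kappa/10)^{2^D}$.

We can thus ensure $\varepsilon<r_D^2$ with $D=\log_2\ln(1/\varepsilon)-O(1)$. Lemma 6 gives $K+1\ge D/6$. ∎

### A.3 Proof of Theorem 4

**Lemma 13.** *For $k\ge3$ and $\delta>0$ there is $\delta'>0$ with the following property. Let $\mathcal C$ be a second-order cone, or $\mathbb S^j_+$ with $j<k$. Let $A_1,\dots,A_k,B_1,\dots,B_k\in\mathcal C$, and put $P_{rs}=\langle A_r,B_s\rangle$. If all $P_{rs}\le1$ and all $P_{rr}\ge\delta$, then $P_{rs}\ge\delta'$ for some $r<s$.*

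*Proof.* Otherwise there is a sequence of such matrices whose entries above the diagonal tend to zero. We may restrict a second-order cone to the span of its axis and the $2k$ vectors. After passing to a subsequence, $\mathcal C$ is therefore fixed.

By a vanishing perturbation, we may assume that $\sum_rA_r$ is interior. The cone is homogeneous and self-dual. Apply an automorphism to the $A_r$, and its inverse adjoint to the $B_s$, so that $\sum_rA_r$ is a fixed interior point $e$. The $A_r$ are now bounded. So are the $B_s$, since $\langle e,B_s\rangle=\sum_rP_{rs}$.

In a subsequential limit, $P$ is lower triangular with positive diagonal. Consider the faces $\mathcal F_s:=\mathcal C\cap\{B_{s+1},\dots,B_k\}^\perp$. We have $A_s\in\mathcal F_s\setminus\mathcal F_{s-1}$, so $\mathcal F_0\subsetneq\dots\subsetneq\mathcal F_k$. But a chain of faces has at most two strict inclusions in a second-order cone, and at most $j$ in $\mathbb S^j_+$. ∎

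Take $k=p$. By Ramsey's theorem, choose $R$ so that every $N$-coloring of the $k$-subsets of $\{1,\dots,R\}$ has a set of $2k-1$ indices whose $k$-subsets all have one color. Suppose an $N$-conic call enters all children of a node. We derive a contradiction for $\rho$ small in terms of $p$ and $N$.

**Factorization:** In the notation of Lemma 9, the number $v_\beta:=Q(\Theta_\beta)+\langle S_\beta,\Theta_\beta\rangle$ is the minimum of $Q+\langle S_\beta,\cdot\rangle$. Strict feasibility and conic duality give $B_\beta\in\mathcal K$ such that, identically in $(\Theta,\xi)$,
$$c(\Theta,\xi)+\langle S_\beta,\Theta\rangle-v_\beta=\langle\mathcal A(\Theta,\xi),B_\beta\rangle .$$
Let $\xi_\alpha$ attain $Q(\Theta_\alpha)$, and put $A_\alpha:=\mathcal A(\Theta_\alpha,\xi_\alpha)\in\mathcal K$. By (8),
$$0\le\langle A_\alpha,B_\beta\rangle=v_\alpha-v_\beta+\tau_\alpha\big((a_\alpha^Tb_\beta)^2+O(\rho)\big).\tag{12}$$

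**Removing the offsets:** Suppose $\alpha$ and $\beta$ share their index or their set. Applying (12) in both orders gives $|v_\alpha-v_\beta|=O(\rho\max\{\tau_\alpha,\tau_\beta\})$.

Let $\sigma_i:=\max_J\tau_{(i,J)}$, attained at a flag $\alpha_i$. Order the indices by increasing $\sigma_i$, breaking ties arbitrarily, and write $\prec$ for this order. For a set $J$, let $\beta_J:=(i,J)$, where $i$ is the first element of $J$.

Let $l\succeq i$, and choose a set $J'$ of size $k-1$ containing both $l$ and $i$. In the sequence $\alpha_l,(l,J'),(i,J'),\beta_J$, consecutive flags share an index or a set. All four have $\tau\le\sigma_l$. Hence
$$\langle A_{\alpha_l},B_{\beta_J}\rangle/\sigma_l=(a_l^Tb_J)^2+O(\rho)\qquad\text{whenever }l\succeq\min\nolimits_\prec J.\tag{13}$$

**Selecting one cone:** The left side of (13) is a sum of at most $N$ nonnegative terms, one for each factor of $\mathcal K$. Put $\delta:=\min_{l\notin J}(a_l^Tb_J)^2/(2N)$.

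Write each $k$-subset as $J\cup\{l\}$, with $l$ its last element. For small $\rho$, some factor contributes at least $\delta$ to (13). Color the subset by such a factor, and let $i_1\prec\dots\prec i_{2k-1}$ be monochromatic.

For $1\le r,s\le k$, let $P_{rs}$ be the contribution of this factor when $l=i_{r+k-1}$ and $J=\{i_s,\dots,i_{s+k-2}\}$. Formula (13) applies to every such pair, so $P_{rs}\le1$ for small $\rho$. The coloring gives $P_{rr}\ge\delta$. For $r<s$ we have $l\in J$, and so $P_{rs}=O(\rho)$. This contradicts Lemma 13 when $\rho$ is small.

The tree is therefore resisting, with $M$ and $\rho$ depending only on $p$ and $N$. Apply Lemmas 6 and 8 with $D=\lfloor\Delta/(2p\ln(1/\rho))\rfloor-1$. ∎

### A.4 Proofs of Theorem 11 and Proposition 12

**Proof of Theorem 11.** Operations on vectors in $\mathbb R^m$ are componentwise. We use the inner product $\langle u,v\rangle=\sum_iy_iu_iv_i$ and its norm, which dominates the maximum norm. Put $z^*=z(x^*)$. By (5), $|\ln(z_i^*/z_i(x^0))|\le\Delta+1$. Define
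$$\mathcal B:=\{z>0:\ |\ln(z_i/z_i(x^0))|\le\Delta+2\text{ for all }i\}.$$

*One call.* For a guess $\hat z\in\mathcal B$ and $L\ge1$, use the model
$$Q(x)=q(x)-\langle\mathbf 1,d\rangle+\tfrac L2\|d\|^2,\qquad d=z(x)/\hat z-\mathbf 1 .$$
It is strongly convex because $\nabla^2f\succ0$. Let $d_L$ be the value of $d$ at the answer. Put $r=z^*/\hat z$ and $e=r-\mathbf 1$. Monotonicity of $\partial(g+q)$ between the answer and $x^*$ gives
$$L\langle d_L,e-d_L\rangle\ge\langle e/r,\,e-d_L\rangle .$$

For $d=d_L$, the number $e_i(e_i-d_i)$ is at least $-d_i^2/4$. It is negative only if $e_i$ lies between $0$ and $d_i$. So the right side is at least $-L\|d_L\|^2/2$, provided that $\|d_L\|\le1/2$ or $L\ge\max_i1/r_i$. In either case,
$$\langle d_L,e\rangle\ge\|d_L\|^2/2.\tag{14}$$

*Stopping.* Suppose $\|d_1\|\le1/8$. The answer $x$ then lies in $\operatorname{dom}F$. With $d=d_1$, the vector $-\sum_iy_id_i^2\nabla z_i/z_i(x)$ is a subgradient of $F$ at $x$. Its dual local norm is at most $\|d^2\|\le1/64$. By Section 2, $O(\ln\ln(1/\varepsilon))$ further calls suffice.

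*Finding a cut.* Suppose instead that $\|d_1\|>1/8$. We find $L$ such that $\|d_L\|>1/8$ and (14) holds. Let $\bar L$ be the least power of two above $e^{2\Delta+3}$, so that $\bar L\ge\max_i1/r_i$.

If $\|d_1\|\le1/2$, take $L=1$. If $\|d_{\bar L}\|>1/2$, take $L=\bar L$. Otherwise, bisection over powers of two finds $L$ with $\|d_{L/2}\|>1/2\ge\|d_L\|$ in $O(\ln\Delta)$ calls. Monotonicity between these two answers gives
$$(\|d_{L/2}\|-\|d_L\|)(\|d_{L/2}\|-2\|d_L\|)\le0,$$
and hence $\|d_L\|>1/4$.

Put $n=d_L/\|d_L\|$ and $\gamma=1/(32\sqrt Y)$. By (14), $\langle n,z^*/\hat z\rangle\ge\langle n,\mathbf 1\rangle+1/16$. Consider the half-space
$$\{z:\ \langle n+\gamma|n|,\,z/\hat z\rangle\ge\langle n,\mathbf 1\rangle+1/16\}.$$
It contains the box $\mathcal B^*:=\{z:|z/z^*-\mathbf 1|\le\gamma/2\}\subset\mathcal B$. It excludes $\hat z$, because $\gamma\langle|n|,\mathbf 1\rangle\le1/32$.

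*Counting cuts.* We use the measure $\prod_idz_i/z_i$. The centerpoint theorem (Rado, 1946) gives a point such that every closed half-space containing it has at least $1/(m+1)$ of the measure of the current polytope. This point lies in the polytope.

Start from $\mathcal B$, and always guess such a point. Each cut multiplies the measure by at most $m/(m+1)$. The measure of $\mathcal B$ is $(2\Delta+4)^m$, and that of $\mathcal B^*$ is at least $\gamma^m$. The method therefore stops after $O(m^2\ln(Y\Delta))$ guesses. ∎

**Proof of Proposition 12.** By (5), the logarithms of the eigenvalues of $\Theta^*$ lie in $[-\Delta-1,\Delta+1]$. Put
$$G:=(\det\Theta)^{1/p},\qquad\varphi:=g+\operatorname{tr}(\widehat\Sigma\Theta)+e^{-2\Delta-2}\|\Theta\|_F^2/p,\qquad\widetilde F:=\varphi-p\ln G .$$
Then $F\le\widetilde F$ and $\widetilde F^*\le F^*+1$, and the initial gap of $\widetilde F$ is at most $\Delta+1$. If $\widetilde\Theta$ minimizes $\widetilde F$, then $w^*:=1/G(\widetilde\Theta)$ satisfies $|\ln w^*|\le\Delta+2$, again by (5).

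One call gives the minimizer $\Theta_w$ of $\varphi-pwG$ over $\mathbb S^p_+$. The value $G(\Theta_w)$ is nondecreasing in $w$, and the optimality conditions show that $\Theta_{w^*}=\widetilde\Theta$. In $O(\ln(p\Delta))$ calls, bisection on $\ln w$ therefore finds $w_-\le w_+\le e^{1/p}w_-$ with
$$w_-G(\Theta_{w_-})\le1\le w_+G(\Theta_{w_+}).$$

The inequality $-\ln G\ge1+\ln w-wG$ implies
$$\widetilde F^*\ge p+p\ln w+\varphi(\Theta_w)-pwG(\Theta_w).$$
Average this for $w_-$ and $w_+$, with weights that make the mean of $wG(\Theta_w)$ equal to one. Let $\bar\Theta$ be the same average of the two matrices.

Convexity of $\varphi$ gives $\varphi(\bar\Theta)\le\widetilde F^*-p\ln w_-$, and concavity of $G$ gives $G(\bar\Theta)\ge1/w_+$. Hence $F(\bar\Theta)\le F^*+2$. Running the proximal-Newton method from $\bar\Theta$ completes the proof. ∎
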